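# Efficient locations shared by groups of facilities and the fractional topological Tverberg problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiobjective location model with $m$ compact convex sets as existing facilities in a finite-dimensional space. Groups of facilities agree if they have weakly efficient locations at which $d$ prescribed linear criteria take the same values. For every real $\nu>1$ we determine, up to an additive constant depending only on $\nu$, the least $m$ which forces a fractional packing of value $\nu$ by agreeing groups. It equals $c(\nu)d+O_\nu(1)$, where $c(\nu)$ is the infimum of $(q-1)/a$ over prime powers $q$ and positive integers $a$ with $q\ge a\nu$. The same number solves the fractional Tverberg problem for continuous maps from a simplex to $\mathbb R^d$.

If the integer $r\ge2$ is not a prime power and $d\ge10$, we obtain $r(d-9)$ convex bodies in Euclidean $\mathbb R^d$ of which no $r$ disjoint groups share a weakly efficient location. We also obtain a continuous map of a simplex with $r(d-7)$ vertices to $\mathbb R^d$ under which no $r$ disjoint faces have a common image point. This gives the topological Tverberg number of such $r$ up to $8r$ when $r+1$ is a prime power or $2r+1$ is a prime.

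**Keywords**: multiobjective location, efficient solutions, duality, fractional packing, topological Tverberg problem

This paper asks how many existing facilities are needed before one decision is justified by several essentially different groups of them. For point facilities in a Euclidean space the efficient locations form the convex hull (cf. [12]), and Tverberg's theorem [19] gives the answer. Among $(r-1)(d+1)+1$ points in $\mathbb R^d$ there are $r$ disjoint groups with a common efficient location. We show that for general norms and sets the answer depends on the distribution of the prime powers.

Our starting point is the article of Wanka, Boţ and Vargyas [21], who developed the multiobjective duality for the location model with sets of Nickel, Puerto and Rodríguez-Chía [15]. One of their dual variables is an index set $I$, consisting of the facilities which take part in the certificate of optimality. We study how these index sets can be packed. Related questions for hyperplanes were treated in [11] and [18].

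The problem turns out to be equivalent to one about continuous maps of a simplex. Tverberg's theorem holds for such maps when $r$ is a prime power ([2], [16], [20]), and versions with overlapping faces can be found in [3] and [17]. For the other $r$ it fails in high dimensions ([4], [10], [13], [16]). Blagojević, Frick and Ziegler [4, Conjecture 5.5] proposed $r(d+1)$ as the correct number of vertices for $d>r$. The best published counterexamples for large $d$ that we know are due to Avvakumov, Karasev and Skopenkov [1] and have about $r^2d/(r+1)$ vertices. We raise this to $r(d-7)$. For the fractional problem we find the exact leading coefficient at every real level $\nu$.

The lower bounds come from two constructions. The first splits the fibres of a generic map, using the constraint method of [3], [10] and an equivariant map from [1]. The second rests on a theorem about subset sums, which we prove with étale cohomology. The idea of reducing modulo two different primes is borrowed from Deligne and Sullivan [8], and the use of joins to combine different primes goes back to [7].

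We state the general result first and reduce it to continuous maps. After proving the bounds, we treat the Euclidean model with convex bodies and the topological Tverberg problem as particular cases.

# 1 The location model with groups of facilities

Let $X$ be a finite-dimensional real vector space. For $j\in[m]=\{1,\dots,m\}$ let $\gamma_j$ be a norm on $X$, let $A_j\subseteq X$ be nonempty, compact and convex, and put
$$g_j(x)=\min\{\gamma_j(x-y):y\in A_j\}.$$
We call these data a *model*. A *group* is a nonempty set $S\subseteq[m]$. We write $\Delta$ for the simplex of probability vectors in $\mathbb R^m$, $e_j$ for its vertices and $\Delta_S$ for the face of the vectors supported in $S$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the cardinality of a set.

**Definition 1.** *An element $x\in X$ is weakly efficient for the group $S$ if there is no $x'\in X$ with $g_j(x')<g_j(x)$ for all $j\in S$. The set of these elements is denoted by $E(S)$.*

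**Proposition 1.** *The following statements are equivalent:*

*(i) $x\in E(S)$;*

*(ii) $x$ minimizes $\sum_j\lambda_jg_j$ for some $\lambda\in\Delta_S$;*

*(iii) $x$ minimizes $\sum_j\lambda_jg_j^2$ for some $\lambda\in\Delta_S$;*

*(iv) there are a nonempty $I\subseteq S$, numbers $w_j>0$ and $q_j\in\partial g_j(x)$, $j\in I$, with $\sum_{j\in I}w_jq_j=0$.*

*Proof.* For convex functions, the weakly efficient elements are the minimizers of the nonzero nonnegative combinations, by the separation theorem. Squaring the $g_j$ preserves convexity and weak efficiency. The sum rule for subdifferentials shows that (ii) and (iv) are equivalent. $\square$

Statement (iv) is the dual certificate of [21] for a Weber problem. Now let $L:X\to\mathbb R^d$ be linear. For $y\in\mathbb R^d$ we consider the family of groups which agree on $y$,
$$\mathcal S(y)=\{S:y\in L(E(S))\}.$$
If $L$ is the identity, these are the groups for which the location $y$ is weakly efficient. The *fractional packing number* $\nu^*(\mathcal S)$ of a family $\mathcal S$ of groups is the common value of the dual linear problems
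$$\max\Big\{\sum_{S\in\mathcal S}\mu_S:\mu\ge0,\ \sum_{S\ni j}\mu_S\le1,\ j\in[m]\Big\},\qquad
\min\Big\{\sum_{j=1}^m\pi_j:\pi\ge0,\ \sum_{j\in S}\pi_j\ge1,\ S\in\mathcal S\Big\}.$$

*Remark 1.* A family containing $r$ disjoint groups has $\nu^*\ge r$. By duality, $\nu^*(\mathcal S(y))\ge\nu$ has the following meaning. Whatever nonnegative prices are assigned to the facilities, some $x$ with $Lx=y$ has a certificate (iv) whose index set costs at most the fraction $1/\nu$ of the total.

**Definition 2.** *For $d\ge1$ and real $\nu>1$, let $\tau(d,\nu)$ be the least $m$ such that for every model with $m$ facilities and every linear $L:X\to\mathbb R^d$ there is $y$ with $\nu^*(\mathcal S(y))\ge\nu$.*

Every larger $m$ has the same property, since facilities can be ignored. We put
$$c(\nu)=\inf\Big\{\frac{q-1}{a}:\ q\text{ a prime power},\ a\in\mathbb Z,\ a\ge1,\ q\ge a\nu\Big\}.$$

**Proposition 2.** *We have $\lceil\nu\rceil-1\le c(\nu)\le\nu$. Moreover, $c(\nu)=\nu$ if and only if $\nu$ is an integer which is not a prime power.*

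*Proof.* From $q\ge a\nu>a(\lceil\nu\rceil-1)$ we get the first inequality. The second follows by taking $a=\lfloor q/\nu\rfloor$ and letting $q\to\infty$.

If $\nu$ is a prime power, then $c(\nu)=\nu-1$. If $\nu$ is any other integer, then $a\nu$ is never a prime power. Hence $q-1\ge a\nu$ and $c(\nu)=\nu$.

If $\nu$ is not an integer, it suffices to find a prime $q>\nu$ for which the fractional part of $q/\nu$ is less than $1/\nu$. For $\nu=s/t$ in lowest terms, $t\ge2$, Dirichlet's theorem gives arbitrarily large primes with $qt\equiv1\pmod s$. For irrational $\nu$, the numbers $q/\nu$ with $q$ prime are equidistributed modulo $1$ by Vinogradov's theorem. $\square$

The main result is the following. Its proof occupies sections 2 to 6.

**Theorem 1.** *Let $\nu>1$ be real and $c=c(\nu)$. Put $e(\nu)=7$ if $c=\nu$, and $e(\nu)=2\lceil c/(\nu-c)\rceil-1$ otherwise. Then for every $d\ge1$*
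$$c\,(d-e(\nu))<\tau(d,\nu)\le c\,(d+1)+1 .$$

*Remark 2.* For Euclidean point facilities the corresponding number is $(\lceil\nu\rceil-1)(d+1)+1$. This follows from Tverberg's theorem and from the example of $\lceil\nu\rceil-1$ facilities at each vertex of a $d$-simplex. The coefficients coincide when $\lceil\nu\rceil$ is a prime power. On $(5,6]$, however, $c$ climbs in infinitely many steps from $5$ to $c(6)=6$. The first steps are these.

| $\nu$ | $(5,\frac{11}2]$ | $(\frac{11}2,\frac{17}3]$ | $(\frac{17}3,\frac{23}4]$ | $(\frac{23}4,\frac{29}5]$ | $(\frac{29}5,\frac{41}7]$ |
|---|---|---|---|---|---|
| $c(\nu)$ | $5$ | $\frac{16}3$ | $\frac{11}2$ | $\frac{28}5$ | $\frac{40}7$ |

# 2 Reduction to continuous maps on the simplex of weights

For a continuous $F:\Delta\to\mathbb R^d$ let $\mathcal S_F(y)=\{S:y\in F(\Delta_S)\}$. To compare these families with the families $\mathcal S(y)$ we need an approximation lemma.

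**Lemma 1.** *Let $\Gamma\subset\mathbb R^n\setminus\{0\}$ be a compact set in which no two distinct vectors are proportional. Let $b:\Gamma\to\mathbb R^e$ be continuous with $|b|\le\kappa$, and let $\delta>0$. Then there is a homogeneous polynomial map $P$ of odd degree with $|P(w/|w|)-b(w)|<\delta$ on $\Gamma$ and $|P|\le\kappa+\delta$ on the unit sphere.*

*Proof.* The rule $\pm w/|w|\mapsto\pm b(w)$ defines a continuous map on a compact subset of the sphere. Extend it to the sphere with the same bound and take the odd part. Approximate the result by a polynomial, take the odd part again, and multiply the terms by powers of $|w|^2$ to make their degrees equal. $\square$

**Proposition 3.**

*(1) For every model and every $L$ there is a continuous $F:\Delta\to\mathbb R^d$ such that each $\mathcal S_F(y)$ is contained in some $\mathcal S(y')$.*

*(2) For every continuous $F:\Delta\to\mathbb R^d$ there are a model with $m$ point facilities and a linear $L$ such that each $\mathcal S(y)$ is contained in some $\mathcal S_F(y')$.*

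*Proof.*

(1) Fix a Euclidean norm on $X$ and let $x_\varepsilon(\lambda)$ minimize $\sum_j\lambda_jg_j(x)+\varepsilon|x|^2$. This minimizer is unique and continuous in $\lambda$. It is bounded uniformly in $\lambda$ and $\varepsilon>0$, since the $g_j$ are coercive. If $\lambda_\varepsilon\in\Delta_S$ and $\varepsilon\to0$, every limit point of $x_\varepsilon(\lambda_\varepsilon)$ lies in $E(S)$, by Proposition 1.

Thus, if the sets $Lx_\varepsilon(\Delta_S)$, $S\in\mathcal S$, have a common point for arbitrarily small $\varepsilon$, then so do the sets $L(E(S))$, $S\in\mathcal S$. There are finitely many families $\mathcal S$, so $F=Lx_\varepsilon$ works for small $\varepsilon$.

(2) By compactness, sufficiently small neighbourhoods of the sets $F(\Delta_S)$ have the same intersecting subfamilies as the sets themselves. It is therefore enough to place each $L(E(S))$ in an arbitrarily small neighbourhood of $F(\Delta_S)$. For this purpose we may assume that $F$ is Lipschitz continuous.

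Put $Q_j(u)=|u|^2+u_j^2$ on $\mathbb R^m$. The minimizer $u(\lambda)$ of $\sum_j\lambda_jQ_j(u-e_j)$ has the coordinates $2\lambda_j/(1+\lambda_j)$. The map $\lambda\mapsto u(\lambda)$ is bi-Lipschitz and fixes the $e_j$. Its image lies in a level set of the function $\sum_ju_j/(2-u_j)$, which is strictly convex on $[0,1]^m$. Hence, for fixed $j$, no two of the vectors $u(\lambda)-e_j$, $\lambda\ne e_j$, are proportional.

Apply Lemma 1 to the vectors $w=u(\lambda)-e_j$ with $|\lambda-e_j|\ge\rho$ and to $b(w)=(F(\lambda)-F(e_j))/|w|$. The bound $\kappa$ does not depend on $\rho>0$. We get $P_j$, of degree $2k_j+1$, and we put $B_j(w)=|w|P_j(w/|w|)$, $B_j(0)=0$. Then
$$F(e_j)+B_j(u(\lambda)-e_j)=F(\lambda)+O(\delta+\rho)\quad\text{for all }\lambda\in\Delta. \tag{1}$$

On $X=\mathbb R^m\times\mathbb R^d$ consider
$$\psi_j(u,z)=\frac{\langle z,P_j(u)\rangle}{(|u|^2+|z|^2)^{k_j}},\qquad\psi_j(0,0)=0 .$$
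This function is even and homogeneous of degree $2$. Its gradient is Lipschitz continuous, and $\nabla_z\psi_j(u,0)=B_j(u)$. For small $\varepsilon>0$ the function
$$\gamma_j(u,z)^2=Q_j(u)+|z|^2-2\varepsilon\psi_j(u,z)$$
is therefore strongly convex and defines a norm $\gamma_j$. We take $A_j=\{a_j\}$ with $a_j=(e_j,\varepsilon F(e_j))$, and $L(u,z)=z/\varepsilon$.

Let $x\in E(S)$. By Proposition 1, $\sum_j\lambda_j\nabla(\gamma_j^2)(x-a_j)=0$ for some $\lambda\in\Delta_S$. This equation gives $x=(u(\lambda),0)+O(\varepsilon)$. Its last $d$ components then give
$$Lx=\sum_j\lambda_j\big(F(e_j)+\nabla_z\psi_j(x-a_j)\big)=\sum_j\lambda_j\big(F(e_j)+B_j(u(\lambda)-e_j)\big)+O(\varepsilon).$$
By (1), it suffices to choose first $\delta$ and $\rho$, and then $\varepsilon$, small enough. $\square$

Let us call a set $H\subseteq\Delta$ *heavy* if there are finitely many $\lambda^i\in H$ and $\mu_i>0$ with
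$$\sum_i\mu_i=\nu,\qquad\sum_{i:\ \lambda^i_j>0}\mu_i\le1\quad\text{for all }j\in[m]. \tag{2}$$
The fibre $F^{-1}(y)$ is heavy if and only if $\nu^*(\mathcal S_F(y))\ge\nu$. By Proposition 3, $\tau(d,\nu)$ is the least $m$ for which every continuous $F:\Delta\to\mathbb R^d$ has a heavy fibre.

# 3 The upper bound

We use the topological Tverberg theorem ([2], [16], [20]). If $q$ is a prime power, then under every continuous map from a simplex with more than $(q-1)(d+1)$ vertices to $\mathbb R^d$, some $q$ points with pairwise disjoint supports have the same image. Repeating the vertices is a standard way to allow overlaps (cf. [3]).

**Proposition 4.** *If $m>c(\nu)(d+1)$, every continuous $F:\Delta\to\mathbb R^d$ has a heavy fibre.*

*Proof.* Choose a prime power $q$ and an integer $a\ge1$ with $q\ge a\nu$ and $am>(q-1)(d+1)$. Map the simplex with vertex set $[m]\times[a]$ affinely onto $\Delta$ by $(j,k)\mapsto e_j$, and compose with $F$. We obtain $q$ points in one fibre of $F$ such that each $j$ belongs to at most $a$ of their supports. The weights $\mu_i=\nu/q$ satisfy (2). $\square$

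# 4 The lower bound in the case $c(\nu)<\nu$

We need the following result of [1] (Theorem 6 of the preprint). If $t\ge2$ is not a prime power, every finite complex with a free piecewise linear action of the symmetric group $\Sigma_t$ has an equivariant map to $(\mathbb R^2)^t$ which avoids the diagonal $\{(z,\dots,z)\}$.

**Lemma 2.** *Let $\widetilde D\to D$ be a $t$-sheeted covering of a compact metric space, where $t\ge2$ is not a prime power. Then there is a continuous $h:\widetilde D\to\mathbb R^2$ which is not constant on any fibre.*

*Proof.* The orderings of the fibres form a principal $\Sigma_t$-bundle over $D$. A finite trivializing cover and a partition of unity map this bundle equivariantly to a finite join of copies of $\Sigma_t$. Compose with the map just quoted, and assign the $i$-th component of the result to the $i$-th point of the ordered fibre. By equivariance, this assignment does not depend on the ordering. $\square$

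**Theorem 2.** *Let $c=c(\nu)<\nu$, $s=\lceil c/(\nu-c)\rceil$, and let $m,n$ be positive integers with $m\le cn$. Then there is a continuous map $\Delta\to\mathbb R^{n+2s-1}$ without heavy fibres.*

*Proof.* In this proof distances in $\Delta$ are measured in the maximum norm.

*Step 1. A generic map.* There is a polynomial map $G:\Delta\to\mathbb R^n$ such that any $t$ distinct points of one fibre, $2\le t\le s+1$, satisfy
$$\sum_{i=1}^t|\operatorname{supp}\lambda^i|>(t-1)n. \tag{3}$$
Indeed, let $\mathcal P$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^n$ of degree at most $s$. Their values at $t\le s+1$ distinct points can be prescribed arbitrarily. Fix supports $S_1,\dots,S_t$. The tuples $(\lambda^1,\dots,\lambda^t,G)$ in which the $\lambda^i$ are distinct, have these supports and have equal images form a manifold of dimension
$$\dim\mathcal P+\sum_i(|S_i|-1)-(t-1)n .$$
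If (3) fails, its projection to $\mathcal P$ has measure zero. We choose $G$ outside these finitely many null sets.

Let $K=\{\lambda\in\Delta:|\operatorname{supp}\lambda|\le m/\nu\}$. Summing the inequalities in (2) shows that every heavy set meets $K$. We may thus assume $K\ne\emptyset$. Then every heavy fibre of
$$F_s=(G,\operatorname{dist}(\cdot,K))$$
is contained in $K$. Since $(s+1)m/\nu\le(s+1)cn/\nu\le sn$, it follows from (3) that such a fibre has at most $s$ points.

*Step 2. Choice of scales.* Put $a_t=\lfloor t/\nu\rfloor$. If $t\le s$ is a prime power, then $a_tc\le t-1$ by the definition of $c$, and so $a_tm\le(t-1)n$. By (3), for any $t$ distinct points in a fibre of $G$, some index $j$ lies in at least $a_t+1$ of their supports.

Put $\eta_1=1/m$ and choose successively $0<\eta_t\le\eta_{t-1}/5$ for $t=2,\dots,s$. If $t$ is a prime power, compactness allows us to take $\eta_t$ so small that the following holds.

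$(*)$ For any $t$ points $\lambda^i$ in a fibre of $G$ with mutual distances at least $\eta_{t-1}$, there is $j$ such that $\lambda^i_j\ge\eta_t$ for at least $a_t+1$ indices $i$.

We construct maps $F_s,F_{s-1},\dots,F_1$, each obtained from the preceding one by appending two coordinates, with the property

$(H_t)$ no heavy fibre of $F_t$ contains $t+1$ points with mutual distances at least $\eta_t$.

Step 1 gives $(H_s)$. Property $(H_1)$ will finish the proof. Indeed, every point of $\Delta$ has a coordinate which is at least $1/m$. Under $(H_1)$ this coordinate is positive on the whole heavy fibre containing the point, and then (2) contradicts $\nu>1$.

*Step 3. Clusters.* Assume $(H_t)$, where $t\ge2$. Let $D$ be the set of those $y$ for which $F_t^{-1}(y)$ is heavy and contains $t$ points with mutual distances at least $\eta_{t-1}$. Both conditions are closed, the first because $\mathcal S_{F_t}(y')\subseteq\mathcal S_{F_t}(y)$ for $y'$ near $y$. So $D$ is compact.

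Let $y\in D$ and let $\lambda^1,\dots,\lambda^t$ be such points. By $(H_t)$, the fibre is contained in the union of the open balls of radius $\eta_t$ around them. Call its intersections with these balls its *clusters*. Two points of the fibre belong to the same cluster if and only if their distance is less than $2\eta_t$. Hence the clusters do not depend on the choice of the $\lambda^i$.

For all $y'$ in a neighbourhood $V$ of $y$ in $D$, the fibre over $y'$ is contained in the same union of balls. It meets each ball, since it has $t$ points with mutual distances at least $\eta_{t-1}$. Its clusters are therefore its intersections with these balls. Thus the clusters form a $t$-sheeted covering $\widetilde D\to D$, and the natural map $F_t^{-1}(D)\to\widetilde D$ is continuous.

*Step 4. Separating the clusters.* We claim that some continuous $h:\widetilde D\to\mathbb R^2$ is not constant on any fibre of the covering. If $t$ is not a prime power, this is Lemma 2.

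Let $t$ be a prime power. For $y$ and $V$ as above, $(*)$ provides an index $j$ and $a_t+1$ of the balls on which the $j$-th coordinate is positive. Let $\chi_V$ be the indicator function of the corresponding $a_t+1$ sheets over $V$. Combine finitely many of these functions, by a partition of unity on $D$, into a real function $h$ on $\widetilde D$.

Fix a point of $D$ and let $h_1,\dots,h_t$ be the values of $h$ on its clusters. Choose weights as in (2), and let $\bar\mu_i$ be the total weight in the $i$-th cluster. The clusters selected by any one $\chi_V$ have total weight at most $1$, since all their points use the same index $j$. Therefore
$$\sum_{i=1}^th_i=a_t+1,\qquad\sum_{i=1}^t\bar\mu_ih_i\le1 .$$
If the $h_i$ were equal, the second sum would be $\nu(a_t+1)/t>1$. This proves the claim.

Pull $h$ back to $F_t^{-1}(D)$, extend it continuously to $\Delta$, and put $F_{t-1}=(F_t,h)$. Suppose that a heavy fibre of $F_{t-1}$ contains $t$ points with mutual distances at least $\eta_{t-1}$. They lie over a point of $D$, in $t$ different clusters, and $h$ has the same value at all of them. This contradicts the claim, so $(H_{t-1})$ holds. $\square$

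# 5 Continuous vectors avoiding a prescribed subset sum

When $c(\nu)=\nu$, Step 1 gives no bound on the size of the fibres. For this case we prove the following theorem. Its point is that the dimension $8$ depends neither on $N$ nor on $r$.

**Theorem 3.** *Let the integer $r$ have two different prime divisors, and let $N\ge1$. There are continuous maps $t_1,\dots,t_N$ from the simplex of probability vectors in $\mathbb R^N$ to $\mathbb R^8$ such that $t_k(u)=0$ whenever $u_k=0$, and*
$$\sum_{k=1}^Nt_k(u)\ne r\sum_{k\in I}t_k(u)\qquad\text{for all }u\text{ and all }I\subseteq[N].$$

In this section $S$ runs through the nonempty subsets of $[N]$. A *system* $Y$ is a functor $S\mapsto Y(S)$ from the ordered set of these subsets to topological spaces. Maps of systems are natural transformations, and joins of systems are formed for each $S$ separately. A *section* of $Y$ is a map from the system of faces $S\mapsto\Delta_S$ to $Y$.

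If $Y\to Y'$ is a weak homotopy equivalence for each $S$, then $Y$ has a section if and only if $Y'$ has one. Indeed, a section of $Y'$ can be lifted up to compatible homotopies, face by face.

Let $Z_n(S)$ consist of the $t\in(\mathbb C^n)^N$ with $t_k=0$ for $k\notin S$ and $\sum_kt_k\ne r\sum_{k\in I}t_k$ for all $I$. We have to find a section of $Z_4$. The formula
$$(t,t',\sigma)\mapsto\big((1-\sigma)t_k,\ \sigma t'_k\big)_{k\in[N]},\qquad\sigma\in[0,1], \tag{4}$$
defines maps $Z_n*Z_{n'}\to Z_{n+n'}$. Put $f_I(t)=1-\sum_{k\in I}t_k$ and
$$W(S)=\Big\{t\in\mathbb C^N:\ t_k=0\text{ for }k\notin S,\ \sum_kt_k=r,\ f_I(t)\ne0\text{ for all }I\Big\}\subseteq Z_1(S).$$
This is the complement of finitely many hyperplanes in a complex affine space. In particular, it is nonempty and connected.

The next proposition will remove the rational obstructions to a section, and the one after it the torsion obstructions. We use two classical results.

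(A) (Brieskorn [6].) On the complement of finitely many complex affine hyperplanes $\{f=0\}$, the algebra of differential forms generated by the constants and the $df/f$ maps isomorphically onto the complex cohomology.

(B) (Sullivan's theory, see [5].) Let $A_{PL}$ be the functor of rational polynomial forms. Cofibrant replacement followed by realization gives a contravariant functor $R$ from nonnegatively graded commutative differential algebras over $\mathbb Q$ to spaces. It takes quasi-isomorphisms to weak equivalences, and $R(\mathbb Q)$ is contractible. For a simply connected space $Y$ of finite type, the natural map $|\operatorname{Sing}Y|\to R(A_{PL}(Y))$ is a rationalization.

**Proposition 5.** *There is a system $M$ of finite CW complexes, each with the rational homology of a point, together with a map $M\to W*W$.*

*Proof.* *Step 1.* We construct singular chains $z_S$ in $W(S)$ of degree $|S|-1$. For $|S|=1$ the chain is the single point of $W(S)$. For $S=\{k_0<\dots<k_n\}$, $n\ge1$, we require
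$$\partial z_S=\sum_{i=0}^n(-1)^iz_{S\setminus\{k_i\}} . \tag{5}$$
We first work with smooth chains over $\mathbb C$ and require in addition that, for $n\ge1$, the forms of degree $n$ from (A) integrate to zero over $z_S$.

By induction, the right-hand side of (5) is a reduced cycle. For $n=1$ it bounds because $W(S)$ is connected. For $n\ge2$ it bounds by (A), since the forms on $W(S)$ restrict to forms of the same kind on $W(S\setminus\{k_i\})$. Again by (A), we can add a cycle to the chosen $z_S$ so that its integrals vanish. Finally, we apply to all coefficients a $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ fixing $1$. This gives rational chains satisfying (5).

*Step 2.* Write $\Omega=A_{PL}(W(S))$. Integration over the $z_T$, $T\subseteq S$, is a cochain map from $\Omega$ to the rational simplicial cochains of $\Delta_S$. It is natural in $S$ and bijective on $H^0$. Its homotopy kernel (the shifted mapping cone) is a nonnegatively graded complex $V$. It comes with a natural map $V\to\Omega$ which identifies $H^*(V)$ with $H^{>0}(\Omega)$.

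The join $W(S)*W(S)$ is the homotopy pushout of the two projections of $W(S)\times W(S)$. By the Künneth theorem, its algebra $A_{PL}$ is connected by natural quasi-isomorphisms with
$$J(S)=\{\omega\in\Omega\otimes\Omega\otimes\mathbb Q[\sigma,d\sigma]:\ \omega|_{\sigma=0}\in\Omega\otimes1,\ \omega|_{\sigma=1}\in1\otimes\Omega\}.$$
Let $J'(S)=\mathbb Q\oplus(V\otimes V)\,d\sigma$, with zero multiplication on the second summand. Since $(d\sigma)^2=0$, the natural map $J'(S)\to J(S)$ is a homomorphism of differential algebras. It is a quasi-isomorphism, because the Mayer–Vietoris sequence identifies the reduced cohomology of $J(S)$ with $(H^{>0}(\Omega)\otimes H^{>0}(\Omega))\,d\sigma$.

The algebras $J'(S)$ have augmentations to $\mathbb Q$ which are natural in $S$. Hence the system $R(J')$ has a section. By (B), so does the system $R(A_{PL}(W*W))$.

*Step 3.* Fix this section and form the homotopy pullback $M'(S)$ of
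$$\Delta_S\longrightarrow R(A_{PL}(W(S)*W(S)))\longleftarrow|\operatorname{Sing}(W(S)*W(S))| .$$
The system $M'$ maps to $W*W$. A join of two connected spaces is $2$-connected, and $M'(S)$ is equivalent to the homotopy fibre of its rationalization. So $M'(S)$ is simply connected and its homotopy groups are torsion groups.

We build $M\to M'$ by induction on $|S|$. The complexes $M(T)$, $T\subsetneq S$, glue to a finite complex which maps to $M'(S)$. Attach finitely many cells of dimension at most $2$ to make it nonempty and simply connected, and extend the map.

Suppose that $i$ is the lowest degree with nonzero reduced rational homology. By the rational Hurewicz theorem, this homology has a basis represented by spheres. Suitable nonzero multiples of these spheres are null-homotopic in $M'(S)$. Attach $(i+1)$-cells along the multiples and extend the map. This kills the rational homology in degree $i$ and changes it in no other degree. After finitely many steps we obtain $M(S)$. $\square$

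For the next proposition we use three theorems on étale cohomology with coefficients in $\mathbb F_p$ (see [14], Lemma III.1.16, Theorem III.3.12 and section VI.4).

(C) Smooth morphisms are locally acyclic. In particular, let $O$ be a strictly henselian discrete valuation ring of residue characteristic different from $p$. Consider the spectrum of the strict local ring of a smooth $O$-scheme at a closed point of the special fibre. Its geometric generic fibre has the cohomology of a point.

(D) Cohomology takes cofiltered limits of affine schemes to colimits.

(E) The cohomology of a smooth scheme of finite type over $\overline{\mathbb Q}\subset\mathbb C$ is naturally the singular cohomology of its space of complex points.

**Proposition 6.** *Let $\ell$ be a prime divisor of $r$. There is a cofiltered diagram of systems $U_\alpha$, each with a map to $W$, such that every $U_\alpha(S)$ is nonempty and has the homotopy type of a finite CW complex, and*
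$$\varinjlim_\alpha\widetilde H^*(U_\alpha(S);\mathbb F_p)=0\qquad\text{for all }S\text{ and all primes }p\ne\ell .$$

*Proof.* Let $O\subset\overline{\mathbb Q}$ be a strict henselization of $\mathbb Z$ at $\ell$, and put
$$\mathbb A_S=\operatorname{Spec}\,O[t_k:k\in S]\Big/\Big(\sum_{k\in S}t_k-r\Big).$$
This is an affine space over $O$ and a closed subscheme of $\mathbb A_{[N]}$. Since $\ell$ divides $r$, the equations $\ell=t_1=\dots=t_N=0$ define a closed point $o$ which belongs to every $\mathbb A_S$. All the $f_I$ take the value $1$ at $o$.

Let $\mathcal U_\alpha$ run through the affine étale neighbourhoods of $o$ in $\mathbb A_{[N]}$ on which all the $f_I$ are invertible. They form a cofiltered category, cofinal among all étale neighbourhoods of $o$. Let $\mathcal U_{\alpha,S}$ be the preimage of $\mathbb A_S$ in $\mathcal U_\alpha$, and let $U_\alpha(S)$ be the space of complex points of $\mathcal U_{\alpha,S}\otimes_O\mathbb C$. These spaces form systems which map to $W$. Being complex affine algebraic sets, they have finite homotopy type.

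Strict henselization commutes with quotients. Hence, for fixed $S$, the limit of the $\mathcal U_{\alpha,S}$ is the spectrum of the strict local ring $O_S$ of $\mathbb A_S$ at $o$. By (E) and (D),
$$\varinjlim_\alpha H^*(U_\alpha(S);\mathbb F_p)=H^*_{\text{ét}}\big(\operatorname{Spec}(O_S\otimes_O\overline{\mathbb Q});\mathbb F_p\big).$$
By (C), this is the cohomology of a point. In particular no $U_\alpha(S)$ is empty, since otherwise the colimit would vanish. $\square$

*Proof of Theorem 3.* Apply Proposition 6 to two different prime divisors of $r$. Index the resulting diagrams $U$ and $U'$ by the product of their index categories, and put
$$Y_\alpha=M*U_\alpha*U'_\alpha .$$
By (4), $Y_\alpha$ maps to $Z_4$. It remains to find a section of $Y_\alpha$.

Each $Y_\alpha(S)$ is simply connected, being the join of a connected space and a nonempty one. It has finite homotopy type and, because of the factor $M(S)$, the rational homology of a point. By Serre's theorem its homotopy groups are finite.

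Every prime $p$ differs from one of the two chosen primes. The Künneth formula for joins therefore gives $\varinjlim_\alpha\widetilde H^*(Y_\alpha(S);\mathbb F_p)=0$ for every $p$. By the exact coefficient sequences,
$$\varinjlim_\alpha\widetilde H^*(Y_\alpha(S);\Pi)=0\quad\text{for every finite abelian group }\Pi. \tag{6}$$

We claim that for all $\alpha$ and $i$ there is an arrow $\beta\to\alpha$ such that $Y_\beta(S)\to Y_\alpha(S)$ is trivial on $\pi_i$ for every $S$. For $i\le1$ this is clear. Let $i\ge2$, and suppose that the map lifts to the $(i-1)$-connected cover of $Y_\alpha(S)$. The obstruction to lifting it to the $i$-connected cover is a class in $H^i(Y_\beta(S);\pi_iY_\alpha(S))$. By (6), this class vanishes after composition with a suitable arrow $\beta'\to\beta$. There are finitely many $S$, so the claim follows by induction.

Now we show by induction on $n$ that, for every $\alpha$, there are compatible maps $\Delta_S\to Y_\alpha(S)$ for all $S$ with $|S|\le n$. For $n=1$ we choose points. Assume the statement for $n$, fix $\alpha$,. and take $\beta\to\alpha$ from the claim with $i=n-1$. The maps for $\beta$ glue to maps $\partial\Delta_S\to Y_\beta(S)$ for $|S|=n+1$. These become null-homotopic in $Y_\alpha(S)$, and so they extend over $\Delta_S$ there. For $n=N$ we obtain a section. $\square$

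# 6 The lower bound in the case $c(\nu)=\nu$

Let $\nu=r\ge2$ be an integer which is not a prime power. We take $m=rN$ and index the facilities by the pairs $j=(k,l)\in[N]\times[r]$. For $\lambda\in\Delta$ let $u(\lambda)$ now denote the vector of the row sums $u_k=\sum_l\lambda_{kl}$.

Take the $t_k$ from Theorem 3 and put $b_k(u)=t_k(u)/(u_k+\eta)$. Since $t_k$ vanishes where $u_k=0$, the functions $u_kb_k(u)$ converge uniformly to $t_k(u)$ as $\eta\downarrow0$. By compactness we can fix $\eta>0$ and $\beta>0$ such that
$$\Big|\sum_ku_kb_k(u)-r\sum_{k\in I}u_kb_k(u)\Big|\ge\beta\qquad\text{for all }u\text{ and }I. \tag{7}$$
Define $b_{k1}=(1-r)b_k$ and $b_{kl}=b_k$ for $l\ge2$. Then $\sum_lb_{kl}=0$.

**Proposition 7.** *Let $\lambda^i$ and $\mu_i$ satisfy (2) with $\nu=r$, and let all $\lambda^i$ have the same vector $u$ of row sums. Then*

*(1) $\sum_i\mu_i\lambda^i_{kl}=u_k$ for all $k$ and $l$;*

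*(2) if $b'_j\in\mathbb R^8$ and $|b'_j-b_j(u)|<\beta/2$ for all pairs $j$, the vectors $\sum_j\lambda^i_jb'_j$ are not all equal.*

*Proof.*

(1) Only rows with $u_k>0$ matter. Every $\lambda^i$ has $n_i\ge1$ positive entries in such a row. The $r$ inequalities of the row give $\sum_i\mu_in_i\le r=\sum_i\mu_i$. So all these inequalities are equalities, and each $\lambda^i$ has exactly one positive entry in the row, equal to $u_k$. This gives the assertion.

(2) Put $h_i=\sum_j\lambda^i_jb_j(u)$. By the proof of part (1), $h_i$ is the vector in (7) for $I=\{k:\lambda^i_{k1}>0\}$, and hence $|h_i|\ge\beta$. Part (1) also gives $\sum_i\mu_ih_i=0$. If all the vectors $\sum_j\lambda^i_jb'_j$ were equal to $y$, then $|h_i-y|<\beta/2$. Averaging would give $|y|<\beta/2$ and thus $|h_i|<\beta$, a contradiction. $\square$

**Theorem 4.** *If the integer $r\ge2$ is not a prime power, $d\ge8$ and $m=r(d-7)$, there is a continuous $F:\Delta\to\mathbb R^d$ with $\nu^*(\mathcal S_F(y))<r$ for all $y$.*

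*Proof.* Take $N=d-7$ and
$$F(\lambda)=\Big(u_1(\lambda),\dots,u_{N-1}(\lambda),\ \sum_j\lambda_jb_j(u(\lambda))\Big).$$
By Proposition 7, no fibre of $F$ is heavy. $\square$

*Proof of Theorem 1.* By Proposition 3 it suffices to consider continuous maps. The upper bound is Proposition 4. The lower bound is trivial for $d\le e(\nu)$, so let $d>e(\nu)$. If $c<\nu$, apply Theorem 2 with $n=d-e(\nu)$ and $m=\lfloor cn\rfloor$. If $c=\nu$, apply Proposition 2 and Theorem 4. $\square$

# 7 The Euclidean model with convex bodies as existing facilities

The models of Proposition 3 have $\dim X>d$ and several different norms. For the integers of section 6, the Euclidean space $\mathbb R^d$ with $L$ the identity already gives nearly the same bound.

**Theorem 5.** *Let the integer $r\ge2$ not be a prime power, and let $d\ge10$. In the Euclidean space $\mathbb R^d$ there are $r(d-9)$ pairwise disjoint translates of a centrally symmetric convex body such that*
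$$\nu^*(\{S:x\in E(S)\})<r\qquad\text{for all }x\in\mathbb R^d .$$
*In particular, no $r$ disjoint groups have a common weakly efficient location.*

*Proof.* Let $N=d-9$ and keep the notation of section 6. Write $x=(w,z)\in\mathbb R^{N+1}\times\mathbb R^8$. Choose affinely independent $v_1,\dots,v_N\in\mathbb R^{N-1}$ and put $v(u)=\sum_ku_kv_k$. Since $r\ge3$, we can choose pairwise linearly independent $\xi_{kl}\in\mathbb R^2$ with $\sum_l\xi_{kl}=0$ for every $k$. For $j=(k,l)$ let
$$a_j=(v_k,\xi_j,0),\qquad w_j(u)=(v(u)-v_k,\,-\xi_j).$$
The vectors $w_j(u)$ are nonzero, and those belonging to different pairs $(j,u)$ are not proportional. Lemma 1 gives a homogeneous polynomial map $P$ of odd degree $n$ with
$$\big|P\big(w_j(u)/|w_j(u)|\big)-b_j(u)\big|<\beta/2\qquad\text{for all }j\text{ and }u. \tag{8}$$

For a small fixed $\kappa>0$ the function
$$h(x)=|x|+\kappa\,\langle z,P(w)\rangle/|x|^{n}$$
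is a norm, smooth away from $0$. Indeed, it is even and positively homogeneous, and its Hessian at a unit vector $x$ is positive definite on $x^\perp$. So $h$ is the support function of a centrally symmetric convex body $C$. The point of $C$ with outer normal $x\ne0$ is $\nabla h(x)$, and $\nabla_zh(w,0)=\kappa P(w/|w|)$.

We claim that the facilities $A_j=a_j+\varepsilon C$ work for small $\varepsilon>0$. Otherwise there are a sequence $\varepsilon\to0$, points $x_\varepsilon$ and, after passing to a subsequence, fixed groups $S_i$ with $x_\varepsilon\in E(S_i)$ and fixed packing weights $\mu_i>0$ of sum $r$.

Let $a_j+\varepsilon p_{j,\varepsilon}$, with $p_{j,\varepsilon}\in C$, be the point of $A_j$ nearest to $x_\varepsilon$. Proposition 1(iii) gives $\lambda^{i,\varepsilon}\in\Delta_{S_i}$ with
$$x_\varepsilon=\sum_j\lambda^{i,\varepsilon}_j\,(a_j+\varepsilon p_{j,\varepsilon})\qquad\text{for all }i. \tag{9}$$
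Along a further subsequence, $\lambda^{i,\varepsilon}\to\lambda^i$ and $x_\varepsilon\to x_0=\sum_j\lambda^i_ja_j$. Hence all $\lambda^i$ have the same vector $u$ of row sums. Averaging with the weights $\mu_i$ and using Proposition 7(1), we find $x_0=(v(u),0,0)$.

Thus $x_0-a_j=(w_j(u),0)\ne0$, and for small $\varepsilon$
$$p_{j,\varepsilon}=\nabla h(x_\varepsilon-a_j-\varepsilon p_{j,\varepsilon})\longrightarrow\nabla h(w_j(u),0).$$
Divide the last eight components of (9) by $\varepsilon$ and pass to the limit. It follows that $\sum_j\lambda^i_jP(w_j(u)/|w_j(u)|)$ does not depend on $i$. By (8), this contradicts Proposition 7(2). $\square$

*Remark 3.* For $d\ge10r$ the number of bodies is at least Tverberg's number $(r-1)(d+1)+1$. The body $C$ can be taken arbitrarily close to a ball. For balls, on the other hand, Tverberg's number suffices, because $E(S)$ contains the convex hull of the centres. By Theorem 1, no example as in Theorem 5 has more than $r(d+1)$ facilities.

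# 8 The topological Tverberg problem

Let $T(d,r)$ be the least number of vertices of a simplex for which, under every continuous map to $\mathbb R^d$, some $r$ pairwise disjoint faces have a common image point.

**Theorem 6.** *If the integer $r\ge2$ is not a prime power, then $T(d,r)>r(d-7)$ for all $d\ge1$. If, in addition, $r+1$ is a prime power or $2r+1$ is a prime, then*
$$r(d-7)<T(d,r)\le r(d+1).$$
*The additional condition holds for every such $r\le33$.*

*Proof.* The lower bound is trivial for $d\le7$ and follows from Theorem 4 and Remark 1 for $d\ge8$. The upper bound in these two cases, and the observation about $r\le33$, are due to Frick and Soberón [9, section 3]. $\square$

We use only this part of [9] and make no claim about the upper bound announced there for general $r$. For $r=6$, Theorem 6 gives $6d-41\le T(d,6)\le6d+6$. The lower bound in [1] is $36d/7+O(1)$.

Theorem 1 also determines the threshold for overlapping faces in the following cases.

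**Theorem 7.** *Let $q$ be a prime power and $a$ an integer with $1\le a<q$ and $c(q/a)=(q-1)/a$. Consider the least number of vertices for which every continuous map of the simplex to $\mathbb R^d$ has $q$ faces, not necessarily distinct, with a common image point and with each vertex in at most $a$ of them. This number is $(q-1)d/a+O_q(1)$.*

*Proof.* The upper bound is contained in the proof of Proposition 4. Such faces form a fractional packing of value $q/a$, so the lower bound follows from Theorem 2. $\square$

*Remark 4.* Take $q=17$ and $a=3$. Continuous maps require $16d/3+O(1)$ vertices. For affine maps $5(d+1)+1$ vertices suffice, since each part of a Tverberg partition into six parts can be used three times. So the affine and the continuous problem can have different growth rates even when the number of faces is a prime.
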